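\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{dsfont}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\LL}{\mathbb{L}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\ET}{\mathfrak{E}_T}
\newcommand{\WT}{\mathfrak{W}_T}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\Ob}{{\overline{\Omega}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\supp}{\operatorname{supp}}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{Insensitizing controls for a quasilinear volume-surface equation with small sources: a short proof}
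\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Boutaayamou, Et-tahri and Maniar obtained insensitizing controls for a quasilinear parabolic equation with dynamic boundary conditions. In their theorem the dimension is at most three, the unperturbed initial state is zero, the control region meets the bulk observation region, and the source is small, regular and exponentially flat at $t=0$. We give a short proof of this theorem under the same assumptions, with the same regularity and estimate for the control. The only input from control theory is the known cost $e^{K/\ell}$ of steering a single linear equation to zero in time $\ell$. A smooth control for the backward equation of the cascade system is added directly to the state of the forward one, and a contraction handles the nonlinear terms.
\end{abstract}

\begin{keyword}
Insensitizing controls \sep quasilinear parabolic equations \sep dynamic boundary conditions \sep fictitious controls \sep source term method.
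\MSC[2020] 35K59 \sep 93B05 \sep 93C20.
\end{keyword}

\end{frontmatter}

\tableofcontents

\section{Introduction}

This paper is about controls that make a local energy of a volume-surface system stationary with respect to errors in the initial state. Let $T>0$, let $\Omega\subset\mathbb{R}^d$, $d\le 3$, be a bounded domain with $C^2$ boundary $\Gamma$, and write $D_T:=D\times(0,T)$ for $D\subset\Ob$. The system is
\begin{equation}\label{eq:main}
\left\{
\begin{aligned}
&\psi_t-\nabla\cdot(\sigma(\psi)\nabla\psi)+a(\psi)=f+v\mathds{1}_\omega &&\text{in }\Omega_T,\\
&\psi_{\Gamma,t}-\nabla_\Gamma\cdot(\delta(\psi_\Gamma)\nabla_\Gamma\psi_\Gamma)+\sigma(\psi_\Gamma)\partial_\nu\psi+b(\psi_\Gamma)=f_\Gamma &&\text{on }\Gamma_T,\\
&\psi_\Gamma=\psi|_\Gamma &&\text{on }\Gamma_T,\\
&(\psi,\psi_\Gamma)|_{t=0}=(\psi_0+\tau\widehat{\psi_0},\ \psi_{0,\Gamma}+\tau_\Gamma\widehat{\psi_{0,\Gamma}}).
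\end{aligned}
\right.
\end{equation}
The control $v$ acts on an open set $\omega\Subset\Omega$, the source $(f,f_\Gamma)$ is given, and the terms carrying the small parameters $\tau,\tau_\Gamma$ are unknown. As usual, $\nabla_\Gamma$ is the tangential gradient and $\partial_\nu$ is the outer normal derivative. Given open sets $\mathcal{O}\subset\Omega$, $\Sigma\subset\Gamma$ and constants $\theta>0$, $\theta_\Gamma\ge0$, the energy of $\Psi=(\psi,\psi_\Gamma)$ is
\begin{equation}\label{eq:J}
\mathcal{J}(\Psi):=\frac{\theta}{2}\int_{\mathcal{O}_T}|\psi|^2\,\dd x\,\dd t+\frac{\theta_\Gamma}{2}\int_{\Sigma_T}|\psi_\Gamma|^2\,\dd S\,\dd t .
\end{equation}
Throughout, solutions of \eqref{eq:main} are bounded weak solutions (Definition~\ref{def:sol}).

\begin{definition}\label{def:ins}
A control $v$ \emph{insensitizes} $\mathcal{J}$ if, for each direction $(\widehat{\psi_0},\widehat{\psi_{0,\Gamma}})$ allowed by \ref{A5} below, problem \eqref{eq:main} has a unique solution for all small $\tau,\tau_\Gamma$, and
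\[
\frac{\partial\mathcal{J}}{\partial\tau}\Big|_{\tau=\tau_\Gamma=0}=\frac{\partial\mathcal{J}}{\partial\tau_\Gamma}\Big|_{\tau=\tau_\Gamma=0}=0 .
\]
\end{definition}

The main theorem of Boutaayamou, Et-tahri and Maniar \cite{BEM} provides such a control when $\omega\cap\mathcal{O}\neq\varnothing$, the unperturbed initial state vanishes, and the source is small, regular and exponentially flat at $t=0$. We restate it as Theorem~\ref{thm:main} and give a simpler proof.

\medskip
\noindent\textbf{Related literature.}
The notion of insensitizing control is due to Lions \cite{Lions}. For semilinear heat equations, Bodart and Fabre \cite{BF} and de Teresa \cite{dT} studied it through a forward-backward cascade system. Quasilinear equations with static boundary conditions are treated in \cite{Liu,HN}. Dynamic boundary conditions with a linear principal part are treated in \cite{ZYG,SCM}.

The closest work is \cite{BEM}, which contains the only earlier proof of Theorem~\ref{thm:main} that we know. It starts from the Carleman estimate for one equation \cite{MMS,AJMZ} and derives Carleman estimates for the adjoint cascade system. A variational problem then yields a control for the linearized system, and four groups of energy estimates, involving seven weights, give the regularity of the state. Finally, a nonlinear map is shown term by term to be $C^1$, so that the Lyusternik--Graves theorem applies.

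We start from the same estimate for one equation, but keep only the control cost that it implies. We need no estimate for the adjoint cascade system. We use one monotone weight and its square, so that the weighted bounds follow from unweighted maximal regularity. One product inequality covers all the nonlinear terms.

The devices that we combine are known. Controlling one equation and then computing the true control from the other is the fictitious control method; see \cite{GBPG,DL,LBT}. Treating a decaying source on a geometric sequence of time intervals, and concluding by a contraction, is the source term method of Liu, Takahashi and Tucsnak \cite{LTT}; see also \cite{BM,Marbach}. Regularizing a control by gluing the free and controlled trajectories is an idea of Bodart, Gonz\'alez-Burgos and P\'erez-Garc\'ia \cite{BGP}, who used it for insensitizing controls.

\medskip
\noindent\textbf{Plan of the paper.}
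Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} states the theorem and its reduction to a cascade system, and Section~\ref{sec:wp} gives the well-posedness results. The linearized cascade system is controlled in Section~\ref{sec:lin} and the quasilinear one in Section~\ref{sec:nonlin}. Section~\ref{sec:final} contains closing remarks. Nonlinear well-posedness is proved in \ref{app:A}, and the reduction in \ref{app:B}. No result of \cite{BEM} is used.

\section{Preliminaries, notation and assumptions}\label{sec:prelim}

\subsection{Preliminaries}
We view a pair $Y=(y,y_\Gamma)$ as one function on $\Ob$ and put
\[
\int_\Ob Y:=\int_\Omega y\,\dd x+\int_\Gamma y_\Gamma\,\dd S,\qquad \nabla Y:=(\nabla y,\nabla_\Gamma y_\Gamma).
\]
Products and functions of pairs are taken componentwise. If $d=1$, then $\dd S$ is the counting measure and the tangential operators are zero. Let
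\[
\LL^p:=L^p(\Omega)\times L^p(\Gamma),\qquad
\HH^k:=\{Y\in H^k(\Omega)\times H^k(\Gamma):\ y|_\Gamma=y_\Gamma\}.
\]
The bracket $\langle\cdot,\cdot\rangle$ denotes the inner product of $\LL^2$ and its extension to $(\HH^1)'\times\HH^1$. Since $d\le3$, the embedding $\HH^1\hookrightarrow\LL^4$ is compact, and
\begin{equation}\label{eq:sob}
\|Y\|_{\LL^\infty}+\|\nabla Y\|_{\LL^4}+\|\partial_\nu y\|_{L^2(\Gamma)}\le C\|Y\|_{\HH^2}.
\end{equation}
We use the spaces
\[
\ET:=H^1(0,T;\LL^2)\cap L^2(0,T;\HH^2),\qquad
\WT:=H^1(0,T;(\HH^1)')\cap L^2(0,T;\HH^1),
\]
which satisfy $\ET\hookrightarrow\WT\hookrightarrow C([0,T];\LL^2)$. If $Y\in\WT$ and $j\in C^1(\mathbb{R})$ has a Lipschitz derivative, then $j'(Y)\in L^2(0,T;\HH^1)$, and mollification in time gives the usual chain rule
\begin{equation}\label{eq:chain}
\frac{\dd}{\dd t}\int_\Ob j(Y)=\langle Y_t,j'(Y)\rangle .
\end{equation}

\subsection{Notation}
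\begin{itemize}
\item Controls are extended by zero. A function $w$ on $\Omega$ that vanishes near $\Gamma$ is identified with the pair $(w,0)$.
\item We set $\bs(Y):=(\sigma(y),\delta(y_\Gamma))$, $\ba(Y):=(a(y),b(y_\Gamma))$ and
\[
\bB Y:=(\theta y\mathds{1}_{\mathcal{O}},\ \theta_\Gamma y_\Gamma\mathds{1}_\Sigma).
\]
\item For $\Psi,H\in\HH^2$ and $Z\in\LL^\infty$ we define the following elements of $\LL^2$:
\begin{align*}
\bP(\Psi)&:=\begin{pmatrix}
-\sigma(\psi)\Delta\psi-\sigma'(\psi)|\nabla\psi|^2+a(\psi)\\
-\delta(\psi_\Gamma)\Delta_\Gamma\psi_\Gamma-\delta'(\psi_\Gamma)|\nabla_\Gamma\psi_\Gamma|^2+\sigma(\psi_\Gamma)\partial_\nu\psi+b(\psi_\Gamma)
\end{pmatrix},\\
\bQ(Z)H&:=\begin{pmatrix}
-\sigma(z)\Delta h+a'(z)h\\
-\delta(z_\Gamma)\Delta_\Gamma h_\Gamma+\sigma(z_\Gamma)\partial_\nu h+b'(z_\Gamma)h_\Gamma
\end{pmatrix}.
\end{align*}
We put $\bA:=\bQ(0)$. With $F=(f,f_\Gamma)$, the equations in \eqref{eq:main} read $\Psi_t+\bP(\Psi)=F+v$.
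\item Unless stated otherwise, $C$ is a positive constant that depends only on $T$, the sets and the coefficients. It may change from line to line.
\end{itemize}

\subsection{Assumptions}
The following hypotheses are those of \cite{BEM}. They are in force throughout.
\begin{enumerate}[label=(A\arabic*),ref=(A\arabic*)]
\item\label{A1} The domain $\Omega\subset\mathbb{R}^d$ is bounded and of class $C^2$, with $1\le d\le3$.
\item The sets $\mathcal{O}\subset\Omega$ and $\Sigma\subset\Gamma$ are open and nonempty.
\item The open set $\omega$ satisfies $\overline\omega\subset\Omega$ and $\omega\cap\mathcal{O}\ne\varnothing$.
\item $\psi_0=0$ and $\psi_{0,\Gamma}=0$.
\item\label{A5} The direction $(\widehat{\psi_0},\widehat{\psi_{0,\Gamma}})$ is a unit vector of $\HH^3$.
\item The unknown real numbers $\tau,\tau_\Gamma$ are sufficiently small.
\item $\sigma,\delta\in C^3(\mathbb{R})$, and $\sigma,\delta\ge\rho$ for a constant $\rho>0$.
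\item\label{A8} $a,b\in C^2(\mathbb{R})$ and $a(0)=b(0)=0$.
\end{enumerate}

\section{Main result}\label{sec:main}

\begin{theorem}[{\cite[Theorem 3.1]{BEM}}]\label{thm:main}
Assume \ref{A1}--\ref{A8}, and regard the observation sets and the coefficients as fixed. There are positive constants $\varepsilon$, $C_*=C_*(\Omega,\omega,T)$ and $C'$ with the following property. If $F=(f,f_\Gamma)\in\ET$ satisfies
\begin{equation}\label{eq:small}
\|F\|^2_{L^2(0,T;\HH^2)}+\|e^{C_*/t}F\|^2_{L^2(0,T;\LL^2)}+\|e^{C_*/t}F_t\|^2_{L^2(0,T;\LL^2)}<\varepsilon,
\end{equation}
then $\mathcal{J}$ is insensitized by a control $v\in V:=H^1(0,T;L^2(\omega))\cap L^2(0,T;H^2(\omega))$ such that
\begin{equation}\label{eq:cost}
\|v\|_V^2\le C'\Big(\|e^{C_*/t}F\|^2_{L^2(0,T;\LL^2)}+\|e^{C_*/t}F_t\|^2_{L^2(0,T;\LL^2)}\Big).
\end{equation}
\end{theorem}

\noindent\textbf{Reduction to a cascade system.}
As in \cite{BF,dT,BEM}, we consider
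\begin{equation}\label{eq:cascade}
\left\{
\begin{aligned}
\Psi_t+\bP(\Psi)&=F+v, &\qquad \Psi(0)&=0,\\
-H_t+\bQ(\Psi)H&=\bB\Psi, & H(T)&=0,
\end{aligned}
\right.
\end{equation}
and look for $v$ such that $H(0)=0$. The next lemma, proved in \ref{app:B}, shows that this suffices. The number $\varepsilon_0$ is the well-posedness threshold of Proposition~\ref{prop:wp}.

\begin{lemma}\label{lem:red}
Let $\|F+v\|_{L^2(0,T;\HH^2)}\le\varepsilon_0/2$. Suppose that $(\Psi,H)\in H^1(0,T;\HH^2)\times\ET$ solves \eqref{eq:cascade} and that $H(0)=0$. For $\|Y_0\|_{\LL^\infty}\le\varepsilon_0/2$, let $\widetilde\Psi$ be the solution of $\widetilde\Psi_t+\bP(\widetilde\Psi)=F+v$, $\widetilde\Psi(0)=Y_0$. Then
\begin{equation}\label{eq:flat}
|\mathcal{J}(\widetilde\Psi)-\mathcal{J}(\Psi)|\le C\|Y_0\|_{\LL^2}^{3/2},
\end{equation}
where $C$ may depend on $(\Psi,H)$ but not on $Y_0$. In particular, $v$ insensitizes $\mathcal{J}$.
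\end{lemma}

Linearizing \eqref{eq:cascade} at zero and adding a second source gives
\begin{equation}\label{eq:lincascade}
\left\{
\begin{aligned}
\Psi_t+\bA\Psi&=F+v, &\qquad \Psi(0)&=0,\\
-H_t+\bA H&=G+\bB\Psi, & H(T)&=0 .
\end{aligned}
\right.
\end{equation}
Let $w$ be regular, supported in a compact subset of $\omega\cap\mathcal{O}$, and zero at $t=0$. The control $v=\theta^{-1}(w_t+\bA w)$ changes $\Psi$ by exactly $\theta^{-1}w$, and so it adds $w$ to the right-hand side of the second equation. It is therefore enough to control that one equation by a regular $w$.

\medskip
\noindent\textbf{Comments on the statement.}
When $\tau\ne\tau_\Gamma$, the pair $(\tau\widehat{\psi_0},\tau_\Gamma\widehat{\psi_{0,\Gamma}})$ in general violates the trace condition, so it does not belong to $\HH^1$. This is why we work with weak solutions. A solution in the class $H^1(0,T;\HH^2)\cap L^2(0,T;\HH^4)$ used in \cite{BEM} is a bounded weak solution, and these are unique. Hence the two readings of $\mathcal{J}$ agree whenever such a regular solution exists.

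The fixed data enter $C_*$ only through $\omega\cap\mathcal{O}$ and the numbers $\sigma(0)$, $\delta(0)$, $a'(0)$, $b'(0)$. The same data determine the Carleman weights and parameters in \cite{BEM}.

\section{Well-posedness results}\label{sec:wp}

\subsection{The linear equation}
The operator $\bA$ with domain $\HH^2$ is self-adjoint and bounded below in $\LL^2$. See \cite[Proposition 2.1]{MMS} and \cite{ACMO} for $d\ge2$, and \cite[Proposition 2]{AJMZ} for $d=1$. By the spectral theorem, for $F\in L^2(0,T;\LL^2)$ the problem
\begin{equation}\label{eq:lin}
Y_t+\bA Y=F,\qquad Y(0)=0,
\end{equation}
has a unique solution in $\ET$, and
\begin{equation}\label{eq:maxreg}
\|Y\|_{\ET}\le C\|F\|_{L^2(0,T;\LL^2)}.
\end{equation}
The same holds for $-Y_t+\bA Y=F$, $Y(T)=0$.

Let
\[
\mu(t):=e^{M/t},
\]
where $M>0$ will be fixed in Proposition~\ref{prop:smooth}. For a Hilbert space $E$ and $i\in\{1,2\}$, define the Hilbert spaces
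\begin{align*}
L^2_i(E)&:=\{U:\ \mu^iU\in L^2(0,T;E)\},\\
H^1_i(E)&:=\{U\in H^1(0,T;E):\ U(0)=0,\ U_t\in L^2_i(E)\},
\end{align*}
with norms $\|\mu^iU\|_{L^2(0,T;E)}$ and $\|\mu^iU_t\|_{L^2(0,T;E)}$, respectively. Since $\mu$ decreases,
\begin{equation}\label{eq:sup}
\mu^i(t)\|U(t)\|_E\le\int_0^t\mu^i\|U_t\|_E\le\sqrt{T}\,\|U\|_{H^1_i(E)} .
\end{equation}
Thus $H^1_i(E)\hookrightarrow L^2_i(E)$. Also $H^1_2(E)\hookrightarrow H^1_1(E)$, because $\mu\ge1$.

\begin{lemma}\label{lem:forward}
The solution of \eqref{eq:lin} satisfies $\|Y\|_{H^1_2(\HH^2)}\le C\|F\|_{H^1_2(\LL^2)}$ for all $F\in H^1_2(\LL^2)$.
\end{lemma}

\begin{proof}
Let $Z$ solve \eqref{eq:lin} with source $F_t$. Since $F(0)=0$, integration in time shows that $Y(t)=\int_0^tZ$. The restriction of $Z$ to $(0,s)$ depends only on that of $F_t$, so \eqref{eq:maxreg} gives
\[
\int_0^s\|Z\|_{\HH^2}^2\le C\int_0^s\|F_t\|_{\LL^2}^2,\qquad 0<s\le T .
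\]
For each $\lambda>0$, the set $\{t\in(0,T):\mu^4(t)>\lambda\}$ is an interval $(0,s)$. Integrating the corresponding inequalities over $\lambda$ yields $\int_0^T\mu^4\|Z\|^2_{\HH^2}\le C\int_0^T\mu^4\|F_t\|^2_{\LL^2}$.
\end{proof}

\subsection{The nonlinear equation}
Consider
\begin{equation}\label{eq:nl}
\Psi_t+\bP(\Psi)=F,\qquad\Psi(0)=\Psi_0 .
\end{equation}

\begin{definition}\label{def:sol}
A \emph{solution} of \eqref{eq:nl} is an essentially bounded $\Psi\in\WT$ such that $\Psi(0)=\Psi_0$ and, for almost every $t$,
\begin{equation}\label{eq:weak}
\langle\Psi_t,\Phi\rangle+\int_\Ob\big(\bs(\Psi)\nabla\Psi\cdot\nabla\Phi+\ba(\Psi)\Phi\big)=\langle F,\Phi\rangle\qquad\forall\,\Phi\in\HH^1 .
\end{equation}
\end{definition}

By Green's formula and \eqref{eq:sob}, any $\Psi\in H^1(0,T;\HH^2)$ that satisfies \eqref{eq:nl} almost everywhere is a solution in this sense. The following facts are proved in \ref{app:A}.

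\begin{proposition}\label{prop:wp}
There is $\varepsilon_0>0$ such that the following hold.
\begin{enumerate}[label=(\arabic*)]
\item If $\|\Psi_0\|_{\LL^\infty}+\|F\|_{L^2(0,T;\HH^2)}\le\varepsilon_0$, then \eqref{eq:nl} has exactly one solution, and $|\Psi|\le1$.
\item Let $\Psi$ and $\widetilde\Psi$ be two such solutions with the same source, and assume that $\Psi\in L^\infty(0,T;\HH^2)$. Then $Y:=\widetilde\Psi-\Psi$ satisfies
\begin{equation}\label{eq:stab}
\|Y\|_{L^\infty(0,T;\LL^2)}+\|Y\|_{L^2(0,T;\HH^1)}\le C\|Y(0)\|_{\LL^2},
\end{equation}
where $C$ may depend on $\Psi$ but not on $\widetilde\Psi$.
\end{enumerate}
\end{proposition}

\section{Null controllability of the linearized cascade system}\label{sec:lin}

Fix a ball $\omega_0\Subset\omega\cap\mathcal{O}$ and a function $\chi\in C_c^\infty(\omega\cap\mathcal{O})$ equal to $1$ near $\overline{\omega_0}$.

\subsection{The control cost for one equation}
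Let $\bA_0$ be the operator $\bA$ without its zero-order terms. We quote the Carleman estimate of Maniar, Meyries and Schnaubelt \cite[Lemma 3.2]{MMS}, with their parameter $\lambda$ fixed and the derivative terms on the left discarded. There are a positive function $\beta\in C(\Ob)$ and constants $s_0,C>0$ such that
\begin{equation}\label{eq:carleman}
\begin{aligned}
\int_0^\ell\!\!\int_\Ob\gamma^3e^{-2\gamma\beta}|\Phi|^2
&\le C\int_0^\ell\!\!\int_{\omega_0}\gamma^3e^{-2\gamma\beta}|\phi|^2\\
&\quad+C\int_0^\ell\!\!\int_\Ob e^{-2\gamma\beta}|\Phi_t-\bA_0\Phi|^2,
\qquad\gamma(t):=\frac{s}{t(\ell-t)},
\end{aligned}
\end{equation}
for all $\ell>0$, $s\ge s_0(\ell+\ell^2)$ and $\Phi\in\mathfrak{E}_\ell$. For the dependence on $\ell$ see \cite[Lemma 3.2]{BCMO}, and for boundaries of class $C^2$ see \cite{KM,ACMO}. The case $d=1$ is \cite[Lemma 2]{AJMZ}, where the threshold for $s$ is given at the end of the proof.

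We use \eqref{eq:carleman} only through the following known consequence (compare \cite{KM,BCMO}), whose derivation we recall.

\begin{proposition}\label{prop:cost}
There is $K>0$ with the following property. For $0<\ell\le T$ and $Y_0\in\LL^2$ there is $u\in L^2(\omega_0\times(0,\ell))$, depending linearly on $Y_0$, such that $\|u\|_{L^2}\le e^{K/\ell}\|Y_0\|_{\LL^2}$ and the solution of $Y_t+\bA Y=u$, $Y(0)=Y_0$, vanishes at time $\ell$.
\end{proposition}

\begin{proof}
Apply \eqref{eq:carleman} to $\Phi(t)=e^{-(\ell-t)\bA}\Phi_\ell$, with $\Phi_\ell\in\HH^2$ and $s=s_1\ell$. We have $|\Phi_t-\bA_0\Phi|\le C|\Phi|$ and $\gamma\ge4s_1/T$. Hence a large $s_1\ge s_0(1+T)$, independent of $\ell$, lets us absorb the last term. The weight $\gamma^3e^{-2\gamma\beta}$ is at most $C$ everywhere, and at least $e^{-C/\ell}$ for $\ell/4\le t\le3\ell/4$. Since $\|\Phi(0)\|_{\LL^2}\le C\|\Phi(t)\|_{\LL^2}$, we obtain
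\[
\|\Phi(0)\|_{\LL^2}\le e^{K/\ell}\|\phi\|_{L^2(\omega_0\times(0,\ell))}.
\]
By duality, null controls with the stated bound exist. The one of minimal norm is linear in $Y_0$.
\end{proof}

\subsection{Regular controls for the backward equation}
Below, $\partial^\alpha$ denotes a derivative in the variables $(x,t)$.

\begin{proposition}\label{prop:smooth}
One can choose $M>0$ so that there is a linear map $G\mapsto(H,w)$ from $L^2_2(\LL^2)$ to $\ET\times H^4_0(\Omega_T)$ with the following properties. The function $w$ vanishes for $x\notin\supp\chi$,
\begin{equation}\label{eq:back}
-H_t+\bA H=G+w,\qquad H(T)=H(0)=0,
\end{equation}
and
\begin{equation}\label{eq:backest}
\|H\|^2_{L^2_1(\HH^2)}+\|H_t\|^2_{L^2_1(\LL^2)}+\sum_{|\alpha|\le4}\|\mu\,\partial^\alpha w\|^2_{L^2(\Omega_T)}\le C\|G\|^2_{L^2_2(\LL^2)} .
\end{equation}
\end{proposition}

\begin{proof}
For $k\ge0$ set
\[
q:=(2/3)^{1/3},\qquad t_k:=q^kT,\qquad I_k:=(t_{k+1},t_k),\qquad G_k:=G\mathds{1}_{I_k}.
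\]
We treat each $G_k$ separately. Going backward in time, the source acts on $I_k$, the solution is smoothed on $I_{k+1}$, and it is steered to zero on $I_{k+2}$. All constants below are independent of $k$.

\emph{Step 1: construction for one piece.}
Let $Z$ solve $-Z_t+\bA Z=G_k$, $Z(T)=0$. Then $Z=0$ on $[t_k,T]$. Apply Proposition~\ref{prop:cost} on $I_{k+2}$, with time reversed, to the datum $Z(t_{k+2})$. This gives a control $u$, vanishing outside $\omega_0\times I_{k+2}$, such that the solution of
\[
-\widetilde Z_t+\bA\widetilde Z=G_k+u,\qquad\widetilde Z(T)=0,
\]
equals $Z$ on $[t_{k+2},T]$ and $0$ on $[0,t_{k+3}]$. The length of $I_{k+2}$ is a fixed multiple of $t_k$, so \eqref{eq:maxreg} gives
\begin{equation}\label{eq:ZZ}
\|Z\|_{\ET}+\|\widetilde Z\|_{\ET}\le e^{C/t_k}\|G_k\|_{L^2(0,T;\LL^2)} .
\end{equation}
Fix $\eta\in C^\infty(\mathbb{R})$ with $\eta=0$ on $(-\infty,q^3]$ and $\eta=1$ on $[q^2,\infty)$, and let $\eta_k(t):=\eta(t/t_k)$. With $z,\widetilde z$ the bulk components of $Z,\widetilde Z$, put
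\[
\zeta:=\eta_kz-\widetilde z,\qquad H_k:=\widetilde Z+\chi\zeta .
\]
Then $\zeta=0$ for $t\notin I_{k+2}$, and $H_k=0$ for $t\notin(t_{k+3},t_k)$. Since $\eta_k=1$ on $I_k$,
\[
-\zeta_t-\sigma(0)\Delta\zeta+a'(0)\zeta=-\eta_k'z-u\qquad\text{in }\Omega_T .
\]
As $\chi u=u$, the control $u$ cancels in the equation for $H_k$. We are left with $-H_{k,t}+\bA H_k=G_k+w_k$, where
\begin{equation}\label{eq:wk}
w_k:=-\chi\eta_k'z-\sigma(0)\big(2\nabla\chi\cdot\nabla\zeta+\zeta\Delta\chi\big).
\end{equation}
The pair $(H_k,w_k)$ is linear in $G$, and $w_k$ vanishes outside $\supp\chi\times I_{k+2}$.

\emph{Step 2: regularity of $w_k$.}
Formula \eqref{eq:wk} involves $z$ only on $\supp\chi\times\overline{I_{k+2}}$, and $\widetilde z$ only on $\supp\nabla\chi\times\overline{I_{k+2}}$. The homogeneous equation
\[
-y_t-\sigma(0)\Delta y+a'(0)y=0
\]
holds for $y=z$ in $\Omega\times(0,t_{k+1})$, and for $y=\widetilde z$ in $(\Omega\setminus\overline{\omega_0})\times(0,t_{k+1})$. So, around each point $(x,t)$ involved, it holds in the cylinder
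\[
\mathcal{C}:=B(x,R)\times(t-R^2,t+R^2),\qquad R:=c\sqrt{t_k},
\]
where $c>0$ is small and independent of $k$. After multiplication by $e^{-a'(0)t}$ and a linear change of time, this is the heat equation. Its interior estimates \cite[Section 2.3.3]{Evans} show that $y$ is smooth in $\mathcal{C}$ and that
\[
|\partial^\alpha y(x,t)|\le C_\alpha R^{-2|\alpha|-d-2}\|y\|_{L^1(\mathcal{C})}.
\]
Hence $w_k\in C_c^\infty(\Omega_T)$. These estimates and the derivatives of $\eta_k$ cost only fixed powers of $1/t_k$. Together with \eqref{eq:ZZ}, they give a constant $K_1>0$ such that
\begin{equation}\label{eq:piece}
\|H_k\|_{\ET}+\|w_k\|_{H^4(\Omega_T)}\le e^{K_1/t_k}\|G_k\|_{L^2(0,T;\LL^2)} .
\end{equation}

\emph{Step 3: summation.}
The weight has not been used so far, and we now choose $M:=2K_1$. The pair $(H_k,w_k)$ vanishes for $t\le t_{k+3}=\frac23t_k$, so $\mu\le e^{3K_1/t_k}$ on its support. On $I_k$ we have $\mu^2\ge e^{4K_1/t_k}$. Multiplying \eqref{eq:piece} by $e^{3K_1/t_k}$ therefore gives \eqref{eq:backest} for $(H_k,w_k,G_k)$.

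The intervals $I_k$ are disjoint, and each $t$ lies in at most three of the intervals $(t_{k+3},t_k)$. Hence $H:=\sum_kH_k$ and $w:=\sum_kw_k$ converge in the norms on the left of \eqref{eq:backest} and satisfy that estimate. In particular, the series converge in $\ET$ and $H^4_0(\Omega_T)$. Each $H_k$ vanishes at $t=0$ and $t=T$, so \eqref{eq:back} follows.
\end{proof}

\subsection{Control of the cascade system}
From now on $M$ is fixed as above. Let
\[
\mathbb{X}:=H^1_1(\HH^2)\times L^2_1(\HH^2),\qquad\mathbb{Y}:=H^1_2(\LL^2)\times L^2_2(\LL^2).
\]
Thus states carry the weight $\mu$ and sources carry the weight $\mu^2$.

\begin{proposition}\label{prop:lincascade}
There are bounded linear maps $\mathcal{S}:\mathbb{Y}\to\mathbb{X}$ and $\mathcal{V}:\mathbb{Y}\to H^2(\Omega_T)$ such that $(\Psi,H)=\mathcal{S}(F,G)$ and $v=\mathcal{V}(F,G)$ solve \eqref{eq:lincascade}. Moreover $H\in\ET$, $H(0)=0$, and $v$ vanishes for $x\notin\supp\chi$.
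\end{proposition}

\begin{proof}
Let $Y$ solve \eqref{eq:lin}. By Lemma~\ref{lem:forward} and \eqref{eq:sup}, we have $Y\in H^1_2(\HH^2)$ and $\bB Y\in L^2_2(\LL^2)$. Let $(H,w)$ be given by Proposition~\ref{prop:smooth} for the source $G+\bB Y$, and set
\[
\Psi:=Y+\theta^{-1}w,\qquad v:=\theta^{-1}\big(w_t-\sigma(0)\Delta w+a'(0)w\big).
\]
Since $w$ vanishes near $\Gamma$ and at $t=0$, the first line of \eqref{eq:lincascade} holds. Since $\supp\chi\subset\mathcal{O}$, we have $\bB\Psi=\bB Y+w$, which gives the second line. The bounds follow from Lemma~\ref{lem:forward} and \eqref{eq:backest}.
\end{proof}

\section{Null controllability of the quasilinear cascade system}\label{sec:nonlin}

\subsection{The nonlinear remainder}
System \eqref{eq:cascade} is system \eqref{eq:lincascade} with the pair of sources $(F,0)+\mathcal{N}(\Psi,H)$, where
\[
\mathcal{N}(\Psi,H):=\big(\bA\Psi-\bP(\Psi),\ (\bA-\bQ(\Psi))H\big).
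\]

\begin{lemma}\label{lem:N}
We have $\mathcal{N}(0)=0$. For all sufficiently small $r>0$, the map $\mathcal{N}$ sends the closed ball of $\mathbb{X}$ with center $0$ and radius $r$ into $\mathbb{Y}$, with Lipschitz constant at most $Cr$.
\end{lemma}

\begin{proof}
We first leave time aside. If $\varphi\in C^n(\mathbb{R})$, then $y\mapsto\varphi(y)$ is a $C^n$ map of $L^\infty$ into itself. This follows from Taylor's formula and the uniform continuity of $\varphi^{(n)}$ on bounded intervals.

Up to sign, each term of $\bP(\Psi)$ is $\varphi(\psi)$ or $\varphi(\psi_\Gamma)$, with $\varphi\in\{\sigma,\sigma',\delta,\delta',a,b\}\subset C^2(\mathbb{R})$, multiplied by one of
\[
1,\quad\Delta\psi,\quad|\nabla\psi|^2,\quad\Delta_\Gamma\psi_\Gamma,\quad|\nabla_\Gamma\psi_\Gamma|^2,\quad\partial_\nu\psi .
\]
By \eqref{eq:sob}, these factors are continuous polynomial maps from $\HH^2$ to $L^2(\Omega)$ or $L^2(\Gamma)$, and $\HH^2\hookrightarrow\LL^\infty$. Hence $\bP\in C^2(\HH^2;\LL^2)$, with $\bP(0)=0$ and $\bP'(0)=\bA$. In the same way $\bQ\in C^1(\HH^2;\mathcal{L}(\HH^2,\LL^2))$, because $\sigma,\delta,a',b'\in C^1(\mathbb{R})$. Thus
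\[
\bR_1(\Psi):=\bA-\bP'(\Psi),\qquad\bR_2(\Psi):=\bA-\bQ(\Psi)
\]
are $C^1$ maps from $\HH^2$ to $\mathcal{L}(\HH^2,\LL^2)$ that vanish at $0$. They are Lipschitz on some ball of $\HH^2$ centered at $0$. For $\Psi,\widetilde\Psi$ in that ball, $U,\widetilde U\in\HH^2$ and $i=1,2$, we get
\begin{equation}\label{eq:product}
\begin{aligned}
\|\bR_i(\Psi)U-\bR_i(\widetilde\Psi)\widetilde U\|_{\LL^2}
&\le C\|\Psi-\widetilde\Psi\|_{\HH^2}\|U\|_{\HH^2}\\
&\quad+C\|\widetilde\Psi\|_{\HH^2}\|U-\widetilde U\|_{\HH^2}.
\end{aligned}
\end{equation}

Now let $(\Psi,H)$ and $(\widetilde\Psi,\widetilde H)$ have norm at most $r$ in $\mathbb{X}$. For small $r$, \eqref{eq:sup} shows that $\Psi(t)$ and $\widetilde\Psi(t)$ stay in the ball above. The first component of $\mathcal{N}(\Psi,H)$ lies in $H^1(0,T;\LL^2)$, vanishes at $t=0$, and has time derivative $\bR_1(\Psi)\Psi_t$. The second component is $\bR_2(\Psi)H$.

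Accordingly, we use \eqref{eq:product} with $(U,\widetilde U)=(\Psi_t,\widetilde\Psi_t)$ for $i=1$, and with $(U,\widetilde U)=(H,\widetilde H)$ for $i=2$. Multiply it by $\mu^2$, attach one factor $\mu$ to each norm on the right, and bound the first factor of each product by \eqref{eq:sup}. Taking $L^2$ norms in time gives
\[
\|\mathcal{N}(\Psi,H)-\mathcal{N}(\widetilde\Psi,\widetilde H)\|_{\mathbb{Y}}\le Cr\,\|(\Psi-\widetilde\Psi,H-\widetilde H)\|_{\mathbb{X}} .
\]
The choice $(\widetilde\Psi,\widetilde H)=0$ shows that $\mathcal{N}(\Psi,H)\in\mathbb{Y}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Take $C_*:=2M$, so that $e^{C_*/t}=\mu^2$, and let $F$ satisfy \eqref{eq:small}. Since $F\in C([0,T];\LL^2)$ and $\mu^2F\in L^2(0,T;\LL^2)$, we have $F(0)=0$. Therefore $(F,0)\in\mathbb{Y}$, and
\[
\|(F,0)\|_{\mathbb{Y}}=\|e^{C_*/t}F_t\|_{L^2(0,T;\LL^2)}<\sqrt\varepsilon .
\]
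By Lemma~\ref{lem:N}, there is $r_1>0$ such that $\mathcal{N}\circ\mathcal{S}$ is $\frac12$-Lipschitz on the ball $\{\|\Xi\|_{\mathbb{Y}}\le r_1\}$. If $\sqrt\varepsilon\le r_1/2$, then
\[
\Xi\longmapsto(F,0)+\mathcal{N}(\mathcal{S}\Xi)
\]
is a contraction of this ball into itself. Its fixed point satisfies $\|\Xi\|_{\mathbb{Y}}\le2\|(F,0)\|_{\mathbb{Y}}$.

Put $(\Psi,H):=\mathcal{S}\Xi$ and $v:=\mathcal{V}\Xi$. By Proposition~\ref{prop:lincascade}, the pair $(\Psi,H)$ belongs to $H^1(0,T;\HH^2)\times\ET$, solves \eqref{eq:cascade}, and satisfies $H(0)=0$. The control vanishes for $x$ outside the compact set $\supp\chi\subset\omega$, so
\[
\|v\|_V+\|v\|_{L^2(0,T;\HH^2)}\le C\|v\|_{H^2(\Omega_T)}\le C\|e^{C_*/t}F_t\|_{L^2(0,T;\LL^2)} .
\]
This proves \eqref{eq:cost}. Together with \eqref{eq:small}, it also gives $\|F+v\|_{L^2(0,T;\HH^2)}\le C\sqrt\varepsilon$, which is at most $\varepsilon_0/2$ for small $\varepsilon$. By Lemma~\ref{lem:red}, $v$ insensitizes $\mathcal{J}$. \qed

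\section{Concluding comments}\label{sec:final}

Under the hypotheses of Theorem~\ref{thm:main}, the proof gives slightly more than the statement. The control belongs to $H^2(\omega_T)$, and its spatial support is a compact subset of $\omega\cap\mathcal{O}$. By \eqref{eq:flat}, it insensitizes $\mathcal{J}$ in every direction of $\LL^\infty$, with no smoothness or trace condition on the perturbation.

The restrictions of \cite{BEM} remain. The bound $d\le3$ enters through the Sobolev embeddings of Section~\ref{sec:prelim}. The condition $\omega\cap\mathcal{O}\ne\varnothing$ allows the same function $w$ to be a correction of $\Psi$ and a control for $H$. The zero initial state allows $\Psi$ to inherit the decay of the source in Lemma~\ref{lem:forward}.

\appendix

\section{Proof of Proposition \ref{prop:wp}}\label{app:A}

The arguments are classical. The truncation used for uniqueness is of the type found in \cite{Artola}. Let $\Pi$ be the projection of $\mathbb{R}$ onto $[-1,1]$.

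\emph{Existence.}
Given $Z\in L^2(0,T;\LL^2)$, replace $\bs(\Psi)$ and $\ba(\Psi)$ in \eqref{eq:weak} by $\bs(\Pi Z)$ and $\ba(\Pi Z)$. By Lions' theorem, this linear problem has a unique solution $\mathcal{T}Z\in\WT$ with initial value $\Psi_0$, and $\mathcal{T}Z$ is bounded in $\WT$ independently of $Z$. By the Aubin--Lions lemma, the range of $\mathcal{T}$ is relatively compact in $L^2(0,T;\LL^2)$.

If $Z_n\to Z$ in $L^2(0,T;\LL^2)$, then $\ba(\Pi Z_n)\to\ba(\Pi Z)$ and $\bs(\Pi Z_n)\nabla\Phi\to\bs(\Pi Z)\nabla\Phi$ in $L^2$, for each $\Phi\in L^2(0,T;\HH^1)$. Hence every weak cluster point of $(\mathcal{T}Z_n)$ in $\WT$ equals $\mathcal{T}Z$, and $\mathcal{T}$ is continuous on $L^2(0,T;\LL^2)$. Schauder's theorem gives a fixed point $\Psi$.

Let $L$ be a Lipschitz constant of $a$ and $b$ on $[-1,1]$, so that $|\ba(\Pi\Psi)|\le L|\Psi|$. The function
\[
m(t):=e^{Lt}\Big(\|\Psi_0\|_{\LL^\infty}+\int_0^t\|F\|_{\LL^\infty}\Big)
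\]
satisfies $m'\ge Lm+\|F\|_{\LL^\infty}$. For either sign, test the equation with $U:=(\pm\Psi-m)^+$. Using \eqref{eq:chain} and dropping the diffusion term, which is nonnegative, we find
\[
\frac12\frac{\dd}{\dd t}\|U\|^2_{\LL^2}\le\int_\Ob\big(\|F\|_{\LL^\infty}+L|\Psi|-m'\big)U\le L\|U\|^2_{\LL^2}.
\]
Since $U(0)=0$, it follows that $|\Psi|\le m$. By \eqref{eq:sob}, $m\le1$ if $\varepsilon_0$ is small. Then $\Pi\Psi=\Psi$, and $\Psi$ solves \eqref{eq:nl}.

\emph{Uniqueness and stability.}
Let $\Psi,\widetilde\Psi$ be any two solutions with the same source, and let $Y:=\widetilde\Psi-\Psi$. The coefficients are Lipschitz on an interval containing the values of both. Young's inequality then gives
\[
\big(\bs(\widetilde\Psi)\nabla\widetilde\Psi-\bs(\Psi)\nabla\Psi\big)\cdot\nabla Y\ge\frac\rho2|\nabla Y|^2-C|Y|^2|\nabla\Psi|^2,
\]
with $C$ depending on that interval. Let $j$ be convex, with $j'$ Lipschitz and piecewise linear. Testing the difference of the equations with $j'(Y)$ yields
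\begin{equation}\label{eq:j}
\frac{\dd}{\dd t}\int_\Ob j(Y)+\frac\rho2\int_\Ob j''(Y)|\nabla Y|^2\le C\int_\Ob\Big(j''(Y)|Y|^2|\nabla\Psi|^2+|Y|\,|j'(Y)|\Big).
\end{equation}

Suppose that $Y(0)=0$, and take $j(r)=\int_0^r\Pi(ns)\,\dd s$. Then $|j'|\le1$, $j''(r)r^2\le1/n$, and $j(r)$ increases to $|r|$ as $n\to\infty$. Integrating \eqref{eq:j} and letting $n\to\infty$ gives $\|Y(t)\|_{\LL^1}\le C\int_0^t\|Y\|_{\LL^1}$. Hence $Y=0$, which completes the proof of (1).

For (2), both solutions take values in $[-1,1]$, and we choose $j(r)=r^2/2$. By \eqref{eq:sob}, $\nabla\Psi\in L^\infty(0,T;\LL^4)$, so the right-hand side of \eqref{eq:j} is at most $C\|Y\|_{\LL^4}^2$. Since $\HH^1\hookrightarrow\LL^4$ is compact, Ehrling's lemma bounds this by $\frac\rho4\|\nabla Y\|^2_{\LL^2}+C\|Y\|^2_{\LL^2}$. Gronwall's lemma gives \eqref{eq:stab}. \qed

\section{Proof of Lemma \ref{lem:red}}\label{app:B}

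By Proposition~\ref{prop:wp}, $\widetilde\Psi$ exists and is unique, $\Psi$ is the solution with initial value $0$, and both are bounded by $1$. Put $Y:=\widetilde\Psi-\Psi$ and $\Psi^s:=\Psi+sY$ for $0\le s\le1$. For almost every $t$, the differences of Kirchhoff transforms
\[
p_1:=\int_\psi^{\widetilde\psi}\sigma=y\int_0^1\sigma(\psi^s)\,\dd s,\qquad
p_2:=\int_{\psi_\Gamma}^{\widetilde\psi_\Gamma}\delta=y_\Gamma\int_0^1\delta(\psi^s_\Gamma)\,\dd s
\]
belong to $H^1(\Omega)$ and $H^1(\Gamma)$, respectively. They satisfy
\[
(\nabla p_1,\nabla_\Gamma p_2)=\bs(\widetilde\Psi)\nabla\widetilde\Psi-\bs(\Psi)\nabla\Psi,\qquad
p_1|_\Gamma=y_\Gamma\int_0^1\sigma(\psi^s_\Gamma)\,\dd s .
\]
Test the difference of the two equations with $H$. By Green's formula, the diffusion terms equal
\[
-\int_\Omega p_1\Delta h+\int_\Gamma p_1\partial_\nu h-\int_\Gamma p_2\Delta_\Gamma h_\Gamma .
\]
Writing the difference of the reaction terms as an integral in $s$ as well, we obtain
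\[
\langle Y_t,H\rangle+\int_0^1\langle Y,\bQ(\Psi^s)H\rangle\,\dd s=0 .
\]
Now integrate by parts in time. No boundary terms appear, because $H(0)=H(T)=0$. The equation for $H$ gives
\[
\int_0^T\langle Y,\bB\Psi\rangle\,\dd t=\int_0^T\!\!\int_0^1\big\langle Y,(\bQ(\Psi)-\bQ(\Psi^s))H\big\rangle\,\dd s\,\dd t .
\]
The functions $\sigma,\delta,a',b'$ are Lipschitz on $[-1,1]$. Hence the right-hand side is at most $C\|Y^2\|_{L^2(0,T;\LL^2)}\|H\|_{L^2(0,T;\HH^2)}$ in absolute value. From $|Y|\le2$ and \eqref{eq:stab},
\[
\|Y^2\|^2_{L^2(0,T;\LL^2)}\le2\int_0^T\!\!\int_\Ob|Y|^3\le2\int_0^T\|Y\|_{\LL^2}\|Y\|^2_{\LL^4}\le C\|Y_0\|^3_{\LL^2}.
\]
Finally,
\[
\mathcal{J}(\widetilde\Psi)-\mathcal{J}(\Psi)=\int_0^T\langle Y,\bB\Psi\rangle\,\dd t+\frac12\int_0^T\langle Y,\bB Y\rangle\,\dd t .
\]
By \eqref{eq:stab}, the last term is at most $C\|Y_0\|^2_{\LL^2}\le C\|Y_0\|_{\LL^2}^{3/2}$. This proves \eqref{eq:flat}.

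For $Y_0=(\tau\widehat{\psi_0},\tau_\Gamma\widehat{\psi_{0,\Gamma}})$, assumption \ref{A5} and \eqref{eq:sob} give $\|Y_0\|_{\LL^\infty}\le C(|\tau|+|\tau_\Gamma|)$. Thus \eqref{eq:main} has a unique solution for small $\tau,\tau_\Gamma$, and its energy differs from $\mathcal{J}(\Psi)$ by $O\big((|\tau|+|\tau_\Gamma|)^{3/2}\big)$. Both partial derivatives in Definition~\ref{def:ins} therefore exist and vanish. \qed

\end{document}
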